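# ORBIT: Oracle-Rate Blind Instance-Wise Testing for Change Points in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a test for a network change point loses by not knowing the shape of the change. The benchmark is an oracle that is told the baseline, the change time and the entire difference matrix, up to a relabeling of the nodes. We construct one test, ORBIT, that for every difference matrix needs at most a constant times $K/\log(1+K)$ times the oracle's signal strength, where $K$ is the unknown rank. This order cannot be improved. The result is nonasymptotic, holds at every network density, and needs no eigenvalue, incoherence or sparsity condition. For bounded rank, ORBIT is therefore minimax rate-optimal over all classes of changes that are invariant under relabeling and scaling, simultaneously. As an application, we obtain the exact rate for low-rank changes of $m$ edges, which has a cube-root regime.

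*Running title*: ORBIT

## 1 Introduction

Structural breaks in networks come in many shapes. A small group may begin to interact, a few hubs may rewire, or all connection probabilities may move slightly. The standard model consists of adjacency matrices $X^{(1)},\dots,X^{(T)}$ on the nodes $[n]$, with independent entries $X^{(t)}_e\sim\mathrm{Bernoulli}(\theta^{(t)}_e)$ for $e\in\Omega=\{(i,j):i<j\}$. At a change point the mean matrix moves from $\Theta_1$ to $\Theta_2$. We call $\Delta=\Theta_1-\Theta_2$ the *pattern* of the change.

Existing optimality theory treats one class of patterns at a time. Wang, Yu and Rinaldo (2021) and Enikeeva and Klopp (2021) study general and low-rank network changes, Jin et al. (2024) study the two-sample problem, and Liu, Gao and Samworth (2021) study sparse mean vectors. Fan, Liu, Lv and Sun (2025) showed that low rank and sparsity should be used together, and sought a test that is minimax optimal and adapts to sparsity. They consider changes confined to $s$ nodes. Their upper bounds require spiked, delocalized eigenvectors, and match their lower bounds up to a logarithm outside a window near $s=\sqrt n$.

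Work on planted structures has the same form. Butucea and Ingster (2013), Arias-Castro and Verzelen (2014) and Knight and Chhor (2026) find boundaries for blocks of elevated means. The last paper also adapts to the two side lengths; see arXiv:2612.47594 for further work on adaptive block detection. Addario-Berry et al. (2010) and Elimelech and Huleihel (2025) allow general shapes, but their tests are given the shape.

In practice the type of sparsity is no better known than its level. We therefore ask for adaptation to *every individual pattern*. Such a guarantee is impossible without some restriction, and we show that the loss is governed by the rank. There are three contributions.

1. A single test is within a factor $K/\log(1+K)$ of the oracle at every pattern (Theorems 1–2). For bounded rank, knowing the pattern improves the boundary by at most a constant.
2. No test achieves a factor of smaller order (Theorem 3).
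3. For bounded rank, the same test attains the exact minimax rates under block, node and edge sparsity (Theorem 4).

To our knowledge, no oracle inequality over all low-rank patterns was previously available. The closest analogue is higher criticism (Donoho and Jin, 2004), which adapts to sparse vectors.

The main new ingredient is a geometric inequality, Proposition 1. The other tools are classical. Lower bounds use the second moment method (Ingster and Suslina, 2003), expanded in tensor moments as in Kunisky, Wein and Bandeira (2022). The test combines convex separation (see Goldenshluger, Juditsky and Nemirovski, 2015) with reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013), whose use for smoothing tests follows Liu, van Handel and Verdú (2018).

Section 2 gives the oracle boundary and the test. Section 3 proves that the rank factor is necessary, Section 4 derives minimax rates, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

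### 1.1 Notation

We write $|x|$ for the Euclidean norm, and $\|A\|_{\rm op}$ and $\|A\|_F$ for the operator and Frobenius norms. The submatrix with rows $S$ is $A_S$, and that with rows $S$ and columns $R$ is $A_{S,R}$.

A pattern is a nonzero symmetric matrix with zero diagonal, viewed as a vector in $\mathbb R^\Omega$. Thus $\langle\Delta,\Delta'\rangle=\sum_{i<j}\Delta_{ij}\Delta'_{ij}$. Its rank $\mathrm{rk}(\Delta)$ is the least rank of a matrix agreeing with it off the diagonal. Its relabeling by a permutation $\pi$ is $\Delta^\pi$.

For a real random variable, $\|\cdot\|_p$ is the $L_p$ norm. The letter $D$ always denotes an even positive integer. For a random vector $Z$ with independent copy $Z'$, put
$$[Z]_D=\|\langle Z,Z'\rangle\|_D .$$
We set $\kappa(K)=K/\log(1+K)$. Constants $c,C$ are universal unless stated otherwise.

## 2 Instance-optimal detection boundary

### 2.1 Formulation of the testing problem

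Fix a level $\alpha$ and a power $\eta$ with $0<\alpha<\eta<1$. Fix also $h\in(0,1/2)$, and assume $n\ge2$ and $hT\ge2$. All edge probabilities lie in $[0,\rho]$, where $\rho\in(0,1]$ is known and may be arbitrarily small.

Under $H_0$ the mean matrix is constant in time and otherwise arbitrary. Under an alternative it equals $\Theta_1$ up to a time $\tau^*\in[hT,(1-h)T]$ and $\Theta_2$ afterwards. Following Fan et al. (2025), the signal strength is
$$\epsilon^2=\frac{\tau^*(T-\tau^*)}{T}|\Delta|^2,\qquad\text{so that}\qquad \frac h2T|\Delta|^2\le\epsilon^2\le T|\Delta|^2 .$$

For a pattern $\Delta$ and a uniformly random permutation $\pi$, define
$$\mathcal I(\Delta)=\sup_D\frac{\|\langle\Delta,\Delta^\pi\rangle\|_D}{D}=\sup_D\frac{[\Delta^\pi]_D}{D},\qquad \epsilon_*^2(\Delta)=\frac{\rho|\Delta|^2}{\mathcal I(\Delta)}. \tag{1}$$
Thus $\mathcal I(\Delta)$ is the subexponential norm of the overlap between the pattern and a random copy of itself. The *oracle boundary* $\epsilon_*^2(\Delta)$ is unchanged by scaling or relabeling $\Delta$. It equals $2\rho$ for a const pattern and is of order $\rho\log n$ for a single edge.

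### 2.2 Lower bound result

**Theorem 1 (Lower bound).** *Fix $\Delta$, $\tau^*$ and a baseline $\Theta$ with $\theta_e(1-\theta_e)\ge c_0\rho$ for all $e$. Assume that $\Theta\pm\Delta^\pi/2$ has entries in $[0,\rho]$ for all $\pi$. If*
$$\epsilon^2\le\underline c\,\epsilon_*^2(\Delta),\qquad \underline c=c_0h(\eta-\alpha)^2/6,$$
*then every test with level $\alpha$ at $\Theta$ has power less than $\eta$ at one of the alternatives $\Theta_1=\Theta+\Delta^\pi/2$, $\Theta_2=\Theta-\Delta^\pi/2$.*

The tests here may depend on $\Theta$, $\tau^*$ and $\Delta$. The baseline $\Theta\equiv\rho/2$, with $c_0=1/4$, is admissible for every $\Delta\in[-\rho,\rho]^\Omega$.

### 2.3 Upper bound result on the ORBIT test

The construction rests on the following inequality. It says that mixing different patterns of rank $K$ cannot reduce the overlap by more than a factor of order $\kappa(K)$, compared with relabeling a single one.

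**Proposition 1.** *There is a universal constant $C_0$ with the following property. If $\Delta$ is a finitely supported random pattern with $[\Delta]_D\le D\Psi$ for all $D$, then with probability at least $1/2$,*
$$\mathcal I(\Delta)\le C_0\,\kappa(\mathrm{rk}\,\Delta)\,\Psi .$$

Put $\Gamma=e/\{\alpha(1-\eta)\}$, $\bar c=2^{12}C_0h^{-1}\log\Gamma$, and
$$\mathcal D=\{\Delta\in[-\rho,\rho]^\Omega\setminus\{0\}:\ T\,\mathcal I(\Delta)\ge\bar c\,\kappa(\mathrm{rk}\,\Delta)\rho\}.$$
If $\mathcal D$ is empty, the test never rejects. Otherwise it has three steps.

First, we remove the baseline. With $\tau=\lfloor hT\rfloor$, let $Y_{e,t}=X_e^{(t)}-X_e^{(T+1-t)}$ for $t\le\tau$. These variables are independent, with mean $0$ under $H_0$ and mean $\Delta_e$ under an alternative.

Second, we choose a polynomial. For $J\subset\Omega\times[\tau]$, let $w_J(\Delta)=\prod_{(e,t)\in J}\Delta_e/(16\sqrt\rho)$. Let $a$ be the point of least norm in the closed convex hull of $\{w(\Delta):\Delta\in\mathcal D\}$. It is nonzero because $w_\emptyset=1$. Define
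$$f(y)=\frac1{|a|}\sum_Ja_J\prod_{(e,t)\in J}\frac{y_{e,t}}{\sqrt\rho}.$$

Third, we smooth its square. Let $Q$ be the law with $Q(\pm1)=\rho/4$ and $Q(0)=1-\rho/2$. Form $\tilde Y$ by independently keeping each coordinate of $Y$ with probability $1/16$ and otherwise redrawing it from $Q$. ORBIT is the nonrandomized test
$$\psi=\mathbb I\{F\ge1/\alpha\},\qquad F=\mathbb E\{f(\tilde Y)^2\mid Y\}. \tag{2}$$

**Theorem 2 (Upper bound).** *The test $\psi$, which depends only on $(n,T,\rho,h,\alpha,\eta)$, has level $\alpha$ under $H_0$. It has power at least $\eta$ at every alternative with*
$$\epsilon^2\ \ge\ \bar c\,\frac{K}{\log(1+K)}\,\epsilon_*^2(\Delta),\qquad K=\mathrm{rk}(\Delta).$$

Only the rank of the difference matters. The matrices $\Theta_1$ and $\Theta_2$ may have full rank.

**Remark 1.** An oracle can replace $\mathcal D$ by the relabelings of $\Delta$. By Lemma 1(b) below, Proposition 1 then holds without the factor $\kappa$, and so does Theorem 2. Hence $\epsilon_*^2(\Delta)$ is the oracle's boundary at every rank.

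**Corollary 1.** *Let $\mathcal C$ be a class of patterns of rank at most $K$, closed under relabeling and under multiplication by numbers in $(0,1]$. Suppose that some level-$\alpha$ test has power $\eta$ whenever $\Delta\in\mathcal C$ and $\epsilon^2\ge\epsilon_0^2>0$. Then $\psi$ has power $\eta$ whenever $\Delta\in\mathcal C$ and $\epsilon^2\ge(\bar c/\underline c)\kappa(K)\epsilon_0^2$, where $\underline c$ is taken with $c_0=1/4$.*

The corollary covers sign constraints, approximate sparsity, degree-corrected communities, and any union of such classes. There is no loss depending on $n$ or on the number of classes.

## 3 The price of an unknown pattern

**Theorem 3 (Lower bound for adaptation).** *Let $K\ge2$, $n\ge6K^4$ and $T\rho\ge1$. Every level-$\alpha$ test has power less than $\eta$ at some alternative with $\mathrm{rk}(\Delta)\le K$ and*
$$\epsilon^2\ \ge\ c\,h(\eta-\alpha)^2\,\frac{K}{\log n}\,\epsilon_*^2(\Delta).$$

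This matches Theorem 2 whenever $6K^4\le n\le K^{O(1)}$. The smallest factor valid for all network sizes is therefore of exact order $K/\log(1+K)$, even for tests that know $K$.

The extremal patterns are generic rank-$K$ blocks on $s\asymp K^2$ nodes. The oracle searches over placements, whose entropy is $s\log n$. A blind test must also search over shapes, whose entropy is $Ks$.

## 4 Minimax rates under sparse changes

Consider patterns of rank at most $K$ under the following constraints, with $L_m=\log(en^2/m)$.

| Constraint | Rate $r_n$ | Size $v_n$ |
|---|---|---|
| (a) Changed edges lie within $s$ nodes, $2\le s\le n$ | $s\log(en/s)$ | $s^2$ |
| (b) Changed edges meet a set of $s$ nodes, $1\le s\le n$ | $\sqrt{ns\log(en/s)}$ | $sn$ |
| (c) At most $m$ edges change, $1\le m\le\binom n2$ | $m\log\{1+(nL_m/m^2)^{1/3}\}$ | $m$ |

**Theorem 4.** *Let $K\ge2$. There are constants $c,C$ depending only on $(K,h,\alpha,\eta)$ such that, for each class above, $\psi$ has power $\eta$ whenever $\epsilon^2\ge C\rho r_n$. If $T\rho v_n\ge r_n$, no level-$\alpha$ test has power $\eta$ at all alternatives in the class with $\epsilon^2\ge c\rho r_n$.*

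Up to a constant, the condition $T\rho v_n\ge r_n$ is needed for alternatives of this strength to exist.

Case (a) is the sparsity notion of Fan et al. (2025), here without eigenvector conditions or an excluded window. Rates of the forms (a) and (b) are familiar from Gaussian submatrix detection and sparse principal components (Butucea and Ingster, 2013; Berthet and Rigollet, 2013).

Case (c) appears to be new. For $m\ge\sqrt{n\log n}$, the rate is
$$r_n\asymp\{mn\log(en^2/m)\}^{1/3}.$$
At $m=n$ this is $(n^2\log n)^{1/3}$. The rate without low rank is $n$, while substituting $s=\sqrt m$ in (a) would give $\sqrt n\log n$. The hardest changes are long, thin rectangles.

## 5 Discussions

For changes of bounded rank, every relabeling-invariant form of sparsity can be exploited without being specified. As the rank grows, the worst-case price is of order $K/\log K$.

The results are information-theoretic. ORBIT is not computationally efficient, and the hardness results of Hajek, Wu and Xu (2015) suggest that no polynomial-time test can satisfy Theorem 2. The test also uses an upper bound $\rho$, and the comparison with the oracle concerns baselines whose edge variances are of that order. We leave open the treatment of very unequal variances, and the exact price when $n$ is superpolynomial in $K$.

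---

# Supplementary Material

We repeatedly use two elementary facts. A standard normal variable $g$ satisfies $\sqrt{D/e}\le\|g\|_D\le\sqrt D$. Also, since $W^D\le D^De^W$ for $W\ge0$,
$$\mathbb Ee^W\le e^{uD}\quad\Longrightarrow\quad\|W\|_D\le e^uD. \tag{A.1}$$

## A Proofs of Theorems 1–2 and some key lemmas

### A.1 Proof of Theorem 1

The assumption gives $T\mathcal I(\Delta)\le2\underline c\rho/h=c_0\rho(\eta-\alpha)^2/3$. Apply Lemma 2 to the random pattern $\Delta^\pi$ with $\Psi=\mathcal I(\Delta)$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**Part I (Size).** Under $H_0$, the coordinates of $\tilde Y$ are independent and centered, with variances at most $\rho$. The normalized monomials in $f$ are therefore orthogonal and have norm at most one. Hence $\mathbb EF\le1$, and Markov's inequality gives level $\alpha$.

**Part II (Power).** We first show that $|a|^2\ge\Gamma$. Otherwise some finitely supported random $\Delta\in\mathcal D$, with independent copy $\Delta'$, satisfies
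$$\Gamma>|\mathbb Ew(\Delta)|^2=\mathbb E\prod_e(1+x_e)^\tau,\qquad x_e=\frac{\Delta_e\Delta'_e}{256\rho}\in[-1,1].$$

The expectation of any monomial in the $x_e$ is a square, hence nonnegative. The coefficients of $(1+x)^\tau$ dominate those of $(1+x+x^2)^{\lfloor\tau/2\rfloor}$, and $1+x+x^2\ge e^x$ on $[-1,1]$. It follows that
$$\mathbb E\exp(\gamma\langle\Delta,\Delta'\rangle)<\Gamma,\qquad\gamma=\frac{\lfloor\tau/2\rfloor}{256\rho}\ge\frac{hT}{2^{10}\rho}.$$

By Jensen's inequality, $\mathbb E\exp(\gamma\langle\Delta,\Delta'\rangle/\log\Gamma)\le e$. All moments of $\langle\Delta,\Delta'\rangle$ are nonnegative, so each term of the exponential series is at most $e$. Thus $[\Delta]_D\le2D\log\Gamma/\gamma$. Proposition 1 now gives an element of $\mathcal D$ with
$$T\mathcal I(\Delta)\le2^{11}C_0h^{-1}(\log\Gamma)\,\kappa(\mathrm{rk}\,\Delta)\rho,$$
contradicting the definition of $\mathcal D$.

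An alternative satisfying the condition of the theorem has $\Delta\in\mathcal D$. By the least-norm property,
$$\mathbb Ef(\tilde Y)=\langle a,w(\Delta)\rangle/|a|\ge|a|.$$
Lemma 3 gives $\mathbb E(1/F)\le1/\Gamma$. Hence $\mathbb P(F<1/\alpha)\le1/(\alpha\Gamma)\le1-\eta$, which proves the theorem.

For the corollary, scale the given pattern down to strength $\epsilon_0^2$. Theorem 1 with $\Theta\equiv\rho/2$ forces $\epsilon_0^2>\underline c\,\epsilon_*^2(\Delta)$. Theorem 2 then applies to the original alternative. ∎

### A.3 Lemmas 1–3 and their proofs

**Lemma 1.** *The following hold for random vectors with finite moments.*

*(a) If $Z$ and $B$ are independent, then $\|\langle Z,B\rangle\|_D^2\le[Z]_D[B]_D$ and $[ZB^\top]_D=[Z]_D[B]_D$.*

*(b) If $A$ is a random linear contraction independent of $Z$, then $[AZ]_D\le[Z]_D$.*

*(c) For any joint distribution, $[Z_1+Z_2]_D^{1/2}\le[Z_1]_D^{1/2}+[Z_2]_D^{1/2}$.*

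*Proof.* For independent $Z$ and $B$, we have $\mathbb E\langle Z,B\rangle^D=\langle\mathbb EZ^{\otimes D},\mathbb EB^{\otimes D}\rangle$. In particular, $[Z]_D=|\mathbb EZ^{\otimes D}|^{2/D}$. Part (a) follows from Cauchy–Schwarz and independence. Part (b) holds because $\mathbb EA^{\otimes D}$ is a contraction. For (c), expand $\langle Z_1+Z_2,Z_1'+Z_2'\rangle$ and apply Minkowski's inequality and (a). ∎

**Lemma 2.** *Let $\theta_e(1-\theta_e)\ge c_0\rho$ for all $e$. Let $\Delta$ be a random pattern such that $\Theta\pm\Delta/2\in[0,\rho]^\Omega$ and $[\Delta]_D\le D\Psi$ for all $D$. If $T\Psi\le c_0\rho(\eta-\alpha)^2/3$, every test with level $\alpha$ at $\Theta$ has average power less than $\eta$ against $\Theta_1=\Theta+\Delta/2$, $\Theta_2=\Theta-\Delta/2$.*

*Proof.* The chi-square divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\prod_e\Big(1+\frac{\Delta_e\Delta'_e}{4\theta_e(1-\theta_e)}\Big)^T\le\mathbb Ee^Z,\qquad Z=T\sum_e\frac{\Delta_e\Delta'_e}{4\theta_e(1-\theta_e)}.$$
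Here each factor is nonnegative, being the mean of a product of likelihood ratios. By Lemma 1(b), $\|Z\|_D\le Du$ with $u=(\eta-\alpha)^2/12$. Hence $\|Z\|_j\le2ju$ for all integers $j\ge1$, and
$$\chi^2\le\sum_{j\ge1}(2eu)^j\le4eu<(\eta-\alpha)^2.$$
The total variation distance is at most $\sqrt{\chi^2}$. ∎

**Lemma 3.** *Under $H_0$ or any alternative, every function $f$ satisfies*
$$\mathbb E\frac1{\mathbb E\{f(\tilde Y)^2\mid Y\}}\le\frac1{(\mathbb E|f(\tilde Y)|)^2}.$$

*Proof.* By a limiting argument, assume $f>0$. First consider one coordinate. Its law $P$ satisfies $P\le4Q$. Normalize so that $\frac1{16}\mathbb E_Pf+\frac{15}{16}\mathbb E_Qf=1$, which implies $\mathbb E_Pf\le4$. Put
$$v=\mathbb E_Q(f-1)^2,\qquad A=1+15v/16,\qquad z=(f(Y)-\mathbb E_Pf)/8.$$

Expanding the square gives $\mathbb E\{f(\tilde Y)^2\mid Y\}\ge A+z$. Moreover $z\ge-1/2$, $\mathbb Ez=0$ and $\mathbb Ez^2\le v/16$. Therefore
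$$\mathbb E\frac1{A+z}=\frac1A+\mathbb E\frac{z^2}{A^2(A+z)}\le\frac{1+v/8}{A}\le1.$$

For several coordinates, write $Y=(Y_1,Y_2)$ and let $G(y,Y_2)=\mathbb E\{f(y,\tilde Y_2)^2\mid Y_2\}^{1/2}$. The one-coordinate bound shows that the left side is at most $\mathbb E_{Y_2}\{\mathbb E_{\tilde Y_1}G(\tilde Y_1,Y_2)\}^{-2}$. The map $G\mapsto(\mathbb EG^{-2})^{-1/2}$ is concave on positive functions. Jensen's inequality and induction on the number of coordinates finish the proof. ∎

## B Proof of Proposition 1 and some key lemmas

For a fixed $N\times N$ matrix $M$ and independent uniform permutation matrices $P,P'$, define
$$\mathcal Q_D(M)=[PMP'^\top]_D=\|\langle P,MP'M^\top\rangle\|_D .$$
We reduce the proposition to a bound on $\mathcal Q_D$, stated in Lemma 6. To prove that bound, we replace each permutation by a mean part, a Gaussian part and a matching of only about $D/\log K$ nodes. The size of this matching produces the factor $1/\log K$.

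### B.1 Proof of Proposition 1

By scaling, take $\Psi=1$. Put $N=\lfloor n/2\rfloor$. For a fixed pattern, choose two disjoint ordered $N$-sets of nodes uniformly at random. Let $M$ be the corresponding block of $\Delta$. It has rank at most $\mathrm{rk}(\Delta)$.

Each edge belongs to this block with the same probability, $2N^2/\{n(n-1)\}\ge1/3$. A random relabeling of the block is a random isometric image of $PMP'^\top$. Lemma 1(b) and (c) therefore give
$$[\Delta^\pi]_D^{1/2}\le3\,\mathbb E\{\mathcal Q_D(M)^{1/2}\}. \tag{B.1}$$

Now let $\Delta$ be random. We have
$$\mathbb E|\Delta|^2=\operatorname{tr}\mathbb E\Delta^{\otimes2}\le|\Omega|^{1/2}[\Delta]_2\le\sqrt2\,n,$$
so $|\Delta|^2\le6n$ with probability at least $3/4$. For $K=2^j$ with $j\ge4$, let
$$\Delta_K=\Delta\,\mathbb I\{|\Delta|^2\le6n,\ \mathrm{rk}(\Delta)\le K\}.$$
Clearly $[\Delta_K]_D\le D$. By Lemma 1(b), its random block satisfies the assumptions of Lemma 6.

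Write $I_D(\cdot)$ for the function sending a fixed matrix $\Delta$ to $[\Delta^\pi]_D$. Lemma 6, (B.1), and the inequalities of Jensen and Markov give, for $D\ge\log K$,
$$\mathbb P\Big\{I_D(\Delta_K)>AD\Big(K^{3/4}+\frac{K\wedge D}{\log K}\Big)\Big\}\le(C/A)^{D/2}.$$
Each $D$ occurs with at most $2D$ values of $j$. For a large universal $A$, these probabilities sum to at most $1/4$.

Outside the exceptional events, take the least such $K\ge\mathrm{rk}(\Delta)$. For $D\ge\log K$ we get $I_D(\Delta)/D\le CK/\log K$. For smaller $D$, compare with the least even integer that is at least $\log K$. This gives
$$I_D(\Delta)\le CK^{3/4}\log K\le CK/\log K.$$
Hence $\mathcal I(\Delta)\le C\kappa(\mathrm{rk}\,\Delta)$. ∎

### B.2 Lemmas 4–6 and their proofs

In Lemmas 4–5, let $K\ge16$ and $\log K\le D\le N$, and let $H\subset[N]$ satisfy $|H|\le K\sqrt{ND}$. Put
$$k=\lceil2D/\log K\rceil\le\min(D,\ 3D/\log K).$$

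Let $\mathcal T$ be the set of signed matchings in $H\times H$ of size at most $k$. These are the $\{0,\pm1\}$-matrices $t$ supported on $H\times H$ with $\#t\le k$ nonzero entries, no two in the same row or column. Define three measures on $N\times N$ matrices:

- $\mu_1$ is the point mass at $\mathbf J=\mathbf 1\mathbf 1^\top/N$;
- $\mu_2$ is the law of $K^{1/4}N^{-1/2}G$, where $G$ has independent standard normal entries;
- $\mu_3$ gives mass $N^{-\#t}$ to each $t\in\mathcal T$.

Let $\Xi$ be a uniform signed permutation matrix. Let $\Xi^B$ be obtained from it by setting the entries outside $B\times B$ to zero.

**Lemma 4.** *Suppose that $|A_{ij}|\le\|A\|_F/\sqrt{ND}$ whenever $i,j\notin H$. Then, for $B\in\{H,H^c\}$,*
$$\|\langle\Xi^B,A\rangle\|_D\le C\|\langle t,A\rangle\|_{L_D(\mu_2)}+C\|\langle t,A\rangle\|_{L_D(\mu_3)}.$$

*Proof.* Assume $A\ne0$. The probability that $\Xi$ occupies $j$ given cells is at most $(N-j)!/N!\le(e/N)^j$. Call a cell of $B\times B$ *large* if $|A_{ij}|>\lambda:=K^{1/4}\|A\|_F/\sqrt{ND}$, and *small* otherwise.

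Let $W$ be the sum of $A_{ij}^2$ over occupied small cells. Using $e^x\le1+2x$ on $[0,1]$ and expanding the product over cells,
$$\mathbb Ee^{W/\lambda^2}\le\exp\{2e\|A\|_F^2/(N\lambda^2)\}\le e^{2eD}.$$
By Khintchine's inequality and (A.1), the small cells contribute at most $\sqrt D\,\|W\|_{D/2}^{1/2}\le CD\lambda$. This is bounded by a constant times the $\mu_2$ term.

The set $\mathcal L$ of large cells lies in $H\times H$ and has at most $ND/\sqrt K$ elements. Let $J$ be its occupied part, and let $J_0$ consist of the $k\wedge|J|$ cells of $J$ with largest $|A_{ij}|$. Since $e^{D/k}\le\sqrt K$,
$$\Big(\sum_J|A_{ij}|\Big)^D\le\Big(1+\frac{|J\setminus J_0|}k\Big)^D\Big(\sum_{J_0}|A_{ij}|\Big)^D\le K^{|J\setminus J_0|/2}\Big(\sum_{J_0}|A_{ij}|\Big)^D .$$

Sum over the possible sets $J_0$ and $J\setminus J_0$, and give $J_0$ the signs of $A$. The expectation is at most
$$\Big(1+\frac{e\sqrt K}N\Big)^{|\mathcal L|}\sum_{t\in\mathcal T}\Big(\frac eN\Big)^{\#t}\langle t,A\rangle^D\le e^{eD+k}\int\langle t,A\rangle^Dd\mu_3 .\qquad∎$$

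We next introduce a random sample of rows. Let $\delta_1,\dots,\delta_N$ be independent Bernoulli variables with mean $q=K^{-2}\sqrt{D/N}$. Put $\tilde S=\{i\in H:\delta_i=1\}$. Let $S=\tilde S$ if $|\tilde S|\le k$, and $S=\emptyset$ otherwise. Since $q|H|\le D/K$ and $K^{2k}\le e^{6D}$, every $S_0\subset H$ of size $j\le k$ satisfies
$$\mathbb P(S=S_0)\ge e^{-D}q^j\ge e^{-7D}(D/N)^{j/2}. \tag{B.2}$$

**Lemma 5.** *Suppose that $\ell_0:=\min\{D,\frac12\log(N/D)\}>4K$, and put $k_0=\lceil D/\ell_0\rceil$. Every matrix $Z$ with $N$ rows and rank at most $K$ satisfies*
$$\big\|\|Z_S\|_F\big\|_D^2\le\frac{CK}{\log K}\big\|\|Z_S\|_{\rm op}\big\|_D^2+C\,\mathbb I\{k_0>1\}\max_{|S_0|=k_0}\|Z_{S_0}\|_F^2 .$$

*Proof.* Assume $Z_H\ne0$, and scale so that $\|\|Z_S\|_{\rm op}\|_D^2=D$. Put $b=\sqrt{ND}$ and $C_1=e^{19}$.

We claim that, for each unit vector $x$ and each $\ell\in[4K,\ell_0]$, fewer than $be^{-\ell}$ indices $i\in H$ have $(Zx)_i^2\ge C_1\ell$. Suppose otherwise, and let $j=\lceil D/\ell\rceil\le k$. Note that $be^{-\ell}\ge D\ge j$ and $j\ell\le2D$. By (B.2), $S$ is a $j$-subset of these indices with probability at least
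$$(be^{-\ell}/D)^j\,e^{-7D}(D/N)^{j/2}\ge e^{-9D}.$$
On this event $\|Z_S\|_{\rm op}^2\ge C_1D$. This contradicts the normalization and proves the claim.

Put $y_i=|Z_i|^2/(4C_1)$. The unit sphere of the row space has a $1/2$-net with at most $5^K$ points. Applying the claim on this net gives
$$\#\{i\in H:y_i\ge\ell\}\le5^Kbe^{-\ell}\le be^{-\ell/2},\qquad4K\le\ell\le\ell_0 .$$

Let $v_i=(y_i\wedge\ell_0)\mathbb I\{y_i\ge4K\}$, and write $y(\cdot)$ and $v(\cdot)$ for sums over sets. Integrating the last bound gives $\sum_{i\in H}(e^{v_i/4}-1)\le b$. Hence $\mathbb Ee^{v(\tilde S)/4}\le e^{qb}\le e^D$, and so $\|v(\tilde S)\|_D\le CD$.

With $H_1=\{i\in H:y_i\ge\ell_0\}$, we have
$$y(S)\le4Kk+v(\tilde S)+y(\tilde S\cap H_1),\qquad|\tilde S\cap H_1|\le v(\tilde S)/\ell_0 .$$
The first two terms have $L_{D/2}$ norm at most $CDK/\log K$. If $k_0>1$, the third is at most $\{1+v(\tilde S)/D\}\max_{|S_0|=k_0}y(S_0)$, which suffices.

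If $k_0=1$, then $\ell_0=D$ and
$$y(\tilde S\cap H_1)^{D/2}\le\sum_{i\in H_1}\delta_iy_i^{D/2}\{1+v(\tilde S\setminus\{i\})/D\}^{D/2}.$$
By independence, its expectation is at most $C^Dq\sum_{i\in H}y_i^{D/2}$. By (B.2) for singletons and the normalization, this is at most $(CD)^{D/2}$. ∎

**Lemma 6.** *Let $K\ge16$. Let $M$ be a finitely supported random $N\times N$ matrix with rank at most $K$, with $\|M\|_F^2\le18N$, and with $[M]_{D'}\le D'$ for all even $D'$. Then, for $D\ge\log K$,*
$$\|\mathcal Q_D(M)\|_{D/2}\le CD\Big(K^{3/4}+\frac{K\wedge D}{\log K}\Big).$$

*Proof.* If $D>N$, use $\mathcal Q_D(M)\le\|M\|_F^2$. Assume from now on that $D\le N$, so $N\ge4$. The matrix $M$ is fixed in Parts I–II.

**Part I (Replacing the permutations).** Give the rows of $P$ independent random signs. Then reassign uniformly, among the negative rows, the columns that they occupy. The result is a uniform signed permutation matrix $\Xi$.

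Given $P$, the mean of $\Xi$ at a cell occupied by $P$ is $\frac12-(1-2^{-N})/N\ge\frac14$. The means at all other cells are equal, and each row has mean sum zero. Thus $\mathbb E(\Xi\mid P)=u(P-\mathbf J)$ with $u\ge1/4$. By Jensen's inequality, for every matrix $A$,
$$\|\langle P,A\rangle\|_D\le|\langle\mathbf J,A\rangle|+4\|\langle\Xi,A\rangle\|_D .$$
Apply this conditionally to $P$ and then to $P'$, using $\langle t,Mt'M^\top\rangle=\langle t',M^\top tM\rangle$.

Let $\omega_i$ be the diagonal entries of the projection onto the column space of $M$, and put $H=\{i:\omega_i>(ND)^{-1/2}\}$. Then $|H|\le K\sqrt{ND}$. Define $H'$ in the same way from the row space.

With $x_1=\mathbf 1/\sqrt N$, we have
$$\|\langle\Xi,M\Xi'M^\top\rangle\|_D=[\Xi M\Xi'^\top]_D,\qquad\|\langle\Xi,M\mathbf JM^\top\rangle\|_D=[\Xi Mx_1]_D .$$
Split the rows along $H$ when $\Xi$ is present, and the columns along $H'$ when $\Xi'$ is present. Lemma 1(c) gives
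$$\mathcal Q_D(M)\le C\max\|\langle t,Mt'M^\top\rangle\|_D,$$
where $t\in\{\mathbf J,\Xi^H,\Xi^{H^c}\}$ and $t'$ ranges over the independent analogues for $H'$.

Every matrix $A=Mt'M^\top$ satisfies $|A_{ij}|\le\sqrt{\omega_i\omega_j}\|A\|_F$, so Lemma 4 applies to it. The same holds for $M^\top tM$ with $H'$. Two applications of Lemma 4 and Fubini's theorem yield
$$\mathcal Q_D(M)\le C\max_{a,b\le3}Q_{ab},\qquad Q_{ab}=\|\langle t,Mt'M^\top\rangle\|_{L_D(\mu_a\otimes\mu_b')}. \tag{B.3}$$
Here $\mu_b'$ is defined using $H'$.

**Part II (Bounding the terms).** At most $(2D)^j$ signed matchings have a given row set and a given column set of size $j$. By (B.2), the image of $\mu_3$ under the map sending a matching to this pair $(S_1,S_2)$ is bounded by $C^D$ times the law of two independent copies of $S$.

Let $R$ be the independent analogue of $S$ for $H'$. If $t$ and $t'$ have pairs of sets $(S_1,S_2)$ and $(R_1,R_2)$, then
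$$|\langle t,zz^\top\rangle|\le|z_{S_1}||z_{S_2}|,\qquad\|M^\top tM\|_F\le\sqrt K\,\|M_{S_1}\|_{\rm op}\|M_{S_2}\|_{\rm op},$$
$$|\langle t,Mt'M^\top\rangle|\le\|M_{S_1,R_1}\|_F\|M_{S_2,R_2}\|_F .$$

It follows that
$$\begin{aligned}
Q_{11}&=(x_1^\top Mx_1)^2, & Q_{31}&\le C\big\||M_Sx_1|\big\|_D^2,\\
Q_{12}&\le K^{1/4}\sqrt{D/N}\,|M^\top x_1|^2, & Q_{32}&\le CK^{3/4}\sqrt{D/N}\,\big\|\|M_S\|_{\rm op}\big\|_D^2,\\
Q_{22}&\le K^{1/2}D\|M\|_F^2/N\le18K^{1/2}D,\quad & Q_{33}&\le C\big\|\|M_{S,R}\|_F\big\|_D^2 .
\end{aligned}$$
For $Q_{22}$ we used the inequality $\|\cdot\|_D\le D\|\cdot\|_2$ for Gaussian polynomials of degree two. The other three terms follow by transposition.

**Part III (Using the assumption on $M$).** Let $g$ be a standard normal vector. In addition to $x_1$, consider
$$x_2=(ND)^{-1/4}g,\qquad x_3=D^{-1/2}(\delta_ig_i)_i,\qquad x_4=D^{-1/2}(g_i\mathbb I\{i\in S_0\})_i .$$
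Here $S_0$ is a uniform $k_0$-subset of $[N]$. We take $k_0$ as in Lemma 5 when that lemma applies, and $k_0=1$ otherwise. These vectors are independent of $M$.

All four satisfy $[x_a]_D\le C$. Indeed, $[x_1]_D=1$ and $[x_2]_D\le N^{-1/2}\||g|\|_D\le C$, because $D\le N$. For $a=3,4$, we have $[x_a]_D\le D^{-1/2}\|W\|_{D/2}^{1/2}$, where $W$ sums $g_i^2$ over the common support of two copies. Since $Nq^2\le D$ and $k_0\le D$, we get $\mathbb Ee^{W/4}\le e^D$, and (A.1) applies.

For fixed $M$, let $\Pi(M)=\max_{a,b\le4}\|x_a^\top Mx_b'\|_D^2$, where primes denote independent copies. Averaging over $M$ and using Lemma 1(a),
$$\|\Pi(M)\|_{D/2}\le CD. \tag{B.4}$$

We have $\|g^\top z\|_D\ge\sqrt{D/e}\,|z|$ and $\|g^\top Ag'\|_D\ge(D/e)\|A\|_{\rm op}$. Also, $S$ is contained in the support of $x_3$. Conditioning on supports in Part II gives
$$\max_{(a,b)\ne(3,3)}Q_{ab}\le CK^{3/4}\{\Pi(M)+D\},\qquad\big\|\|M_{S,R}\|_{\rm op}\big\|_D^2\le C\Pi(M). \tag{B.5}$$

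We also need a scan bound. Let $\Sigma_j(M)$ be the largest squared Frobenius norm of a $j\times j$ submatrix. The $j\times j$ matrices of rank at most $K$ and Frobenius norm one have a $1/2$-net of size at most $18^{(2j+1)K}$ (Candès and Plan, 2011, Lemma 3.1). Placing this net at every position gives a set $\mathcal B$ of unit matrices with
$$\Sigma_j(M)\le4\max_{B\in\mathcal B}\langle M,B\rangle^2,\qquad\log|\mathcal B|\le Cj\{K+\log(eN/j)\}.$$
By Lemma 1(a), $\|\langle M,B\rangle\|_{D'}^2\le D'$. Taking the least even $D'\ge D\vee\log|\mathcal B|$ yields
$$\|\Sigma_j(M)\|_{D/2}\le C\{D+jK+j\log(eN/j)\}. \tag{B.6}$$
For $j\le D$, note that $j\log(eN/j)\le j\log(N/D)+D$.

**Part IV (The term $Q_{33}$).** There are three cases.

*Case 1: $D\le4K$.* Here $\|M_{S,R}\|_F^2\le k\|M_{S,R}\|_{\rm op}^2$ and $k\le12(K\wedge D)/\log K$. Apply (B.5) and (B.4).

*Case 2: $D>4K$ and $\log(N/D)\le8K$.* Here $Q_{33}\le C\Sigma_k(M)$. By (B.6), its $L_{D/2}$ norm is at most $C(D+kK)\le CDK/\log K$.

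*Case 3: $D>4K$ and $\log(N/D)>8K$.* Apply Lemma 5 to the rows, conditionally on $R$. By (B.5),
$$Q_{33}\le\frac{CK}{\log K}\Pi(M)+C\,\mathbb I\{k_0>1\}\Big\|\max_{|S_0|=k_0}\|M_{S_0,R}\|_F\Big\|_D^2 .$$

If $k_0>1$, then $k_0\le4D/\log(N/D)$. Hence $k_0K\le D$ and $\binom N{k_0}\le e^{5D}$. The maximum can therefore be moved outside the $L_D$ norm at the cost of a constant. Applying Lemma 5 to the columns bounds the last term by
$$\frac{CK}{\log K}\max_{|S_0|=k_0}\big\|\|M_{S_0,R}\|_{\rm op}\big\|_D^2+C\Sigma_{k_0}(M).$$

Each $S_0$ is the support of $x_4$ with probability at least $e^{-5D}$. So this maximum is at most $C\|x_4^\top Mx_3'\|_D^2\le C\Pi(M)$. Finally, (B.6) gives $\|\Sigma_{k_0}(M)\|_{D/2}\le CD$.

In all three cases, $\|Q_{33}\|_{D/2}\le CD(K\wedge D)/\log K$. Combining this with (B.3)–(B.5) proves the lemma. ∎

## C Proofs of Theorems 3–4 and a key lemma

### C.1 Proof of Theorem 3

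Put $r=\lfloor K/2\rfloor$ and $s=8r^2$, so that $s^2+s\le n$. Fix $s+1$ disjoint groups of $s$ nodes. Choose one row node uniformly from each of the first $s$ groups, and use the last group as columns.

Let $U$ and $V$ be independent uniform $s\times r$ sign matrices, each conditioned on its Gram matrix being within $s/2$ of $sI$ in Frobenius norm. Without conditioning, $\mathbb E\|U^\top U-sI\|_F^2\le s^2/8$. Each conditioning event therefore has probability at least $1/2$.

Place $\beta UV^\top$ on the chosen block and its transpose on the opposite block, where
$$\beta^2=\frac{(\eta-\alpha)^2\rho}{144\,sT}.$$
The resulting pattern has rank at most $K$, entries bounded by $\beta r\le\rho$, and $|\Delta|^2\ge\beta^2rs^2/4$. Hence $\epsilon^2\ge ch(\eta-\alpha)^2\rho rs$.

A uniform permutation fixes all $2s$ active nodes with probability at least $n^{-2s}$. Taking $D=2\lceil s\log n\rceil$ in (1) gives $\epsilon_*^2(\Delta)\le C\rho s\log n$. Every pattern in the prior thus satisfies the inequality in the theorem.

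It remains to show that the prior is undetectable. For two independent draws, let $O$ be the set of groups in which the row choices agree. Then $|O|\sim\mathrm{Bin}(s,1/s)$ and
$$\langle\Delta,\Delta'\rangle=\beta^2\sum_{i\in O}U_iV^\top V'U_i'^\top,\qquad\|V^\top V'\|_{\rm op}\le3s/2 .$$

For a uniform sign vector $\sigma$ and $2u\|A\|_{\rm op}^2\le1/2$, Gaussian linearization gives
$$\mathbb Ee^{u|A\sigma|^2}\le\det(I-2uA^\top A)^{-1/2}\le e^{2u\|A\|_F^2}.$$
Set $\lambda=1/(4s)$. Remove the conditioning on $U,U'$ and integrate them out, using $\cosh x\le e^{x^2/2}$ and the last inequality. Then do the same for the $r$ columns of $V'$. This yields
$$\mathbb Ee^{\lambda\langle\Delta,\Delta'\rangle/\beta^2}\le4\,\mathbb Ee^{|O|\lambda^2\|V^\top V'\|_F^2}\le8\,\mathbb Ee^{2|O|\lambda^2sr^2}=8\,\mathbb Ee^{|O|/64}\le9 .$$
All overlap moments are nonnegative, so $[\Delta]_D\le12s\beta^2D$. Lemma 2 with $\Theta\equiv\rho/2$ completes the proof. ∎

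### C.2 Proof of Theorem 4

Define
$$d_a=a\log(en/a),\qquad\lambda_b(d)=\log(1+\sqrt{nd}/b),\qquad\varphi(a,b)=b\lambda_b(d_a).$$
For $1\le a\le n$, the function $\varphi$ increases in both arguments, is concave in $b$, and satisfies $\varphi(a,a)\asymp d_a$.

For case (c), put $b_0=(mnL_m)^{1/3}$ and $a_0=m/b_0$. Then
$$a_0\le b_0\le n,\qquad na_0L_m=b_0^2,\qquad\log(en/a_0)\asymp L_m,\qquad r_n=m\log(1+1/a_0).$$

**Part I (Upper bounds).** By Theorem 2, it suffices to show $\epsilon_*^2(\Delta)\le C_K\rho r_n$. Some bipartition of the nodes gives a block $M$ of rank at most $K$ with $\|M\|_F^2\ge|\Delta|^2/2$.

In case (a), the support of $M$ lies in a rectangle with both sides at most $s$. In case (b), it lies in two rectangles, each with one side at most $s$. One such submatrix has squared operator norm at least $|\Delta|^2/(4K)$. Apply Lemma 7(i), noting that $\varphi(s,s)\asymp d_s$ and $\varphi(s,n)\asymp\sqrt{nd_s}$.

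For case (c), we use the observation that sparse rows of low rank share a small support (see Cai and Wu, 2020). Order the rows of $M$ by decreasing support size, and let $V_i$ be the span of rows $i,i+1,\dots$. This space has a basis of at most $K$ rows, each with at most $m/i$ nonzero entries. It is therefore supported on at most $Km/i$ columns.

There are at most $K$ distinct nonzero spaces $V_i$. For each, take the last index $i$ at which it occurs and form the rectangle $[i]\times\operatorname{supp}(V_i)$. These rectangles cover the support of $M$. So one of them has squared operator norm at least $|\Delta|^2/(2K^2)$ and sides $a\le b$ with $ab\le Km$.

Put $x=a/a_0\ge1/a_0$. Since $d_a\le Ca_0L_m(x\vee1)$,
$$\varphi(a,b)\le K\varphi(a,m/a)\le\frac{Kb_0}x\log\{1+Cx\sqrt{x\vee1}\}\le CKb_0\frac{\log(1+x)}x\le CKr_n .$$
The last step uses that $\log(1+x)/x$ decreases. Lemma 7(i) applies again.

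**Part II (Lower bounds).** Let $N=\lfloor n/2\rfloor$, and choose

- in case (a), $a=b=\lfloor s/2\rfloor$;
- in case (b), $a=s\wedge N$ and $b=N$;
- in case (c), $a=1\vee\lfloor a_0/2\rfloor$ and $b=\lfloor m/a\rfloor\wedge N$.

In each case $a\le b\le N$, $ab\asymp v_n$ and $\varphi(a,b)\ge cr_n$. To check the last bound in (c), note that if $a_0\ge1$, then $a\asymp a_0$, $b\asymp b_0$ and $\varphi(a,b)\asymp b_0$. If $a_0<1$, then $b\asymp m$ and $\sqrt{nd_1}/m\ge ca_0^{-3/2}$.

Multiply the random pattern of Lemma 7(ii) by $\beta$, where $\beta^2=c'\rho r_n/(Tab)$. For small $c'$, the condition $T\rho v_n\ge r_n$ gives $\beta\le\rho$, and Lemma 2 applies with $\Theta\equiv\rho/2$. The patterns belong to the required class and have $\epsilon^2\ge c'h\rho r_n/2$. ∎

### C.3 Lemma 7 and its proof

**Lemma 7.** *Let $1\le a\le b\le n$ be integers.*

*(i) If an $a\times b$ submatrix of $\Delta$ has operator norm $\sigma$, then $\mathcal I(\Delta)\ge c\sigma^2/\varphi(a,b)$.*

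*(ii) If $b\le n/2$, there is a random pattern of rank at most two, with entries $\pm1$ on an $a\times b$ rectangle and its transpose and zero elsewhere, such that $[\Delta]_D\le CD\,ab/\varphi(a,b)$ for all $D$.*

*Proof of (i).* Put $d=d_a$, $D=2\lceil d\rceil$ and $\xi_i=\delta_ig_i/\sqrt D$. Here the $g_i$ are standard normal and the $\delta_i$ are Bernoulli with mean $q=\frac12\sqrt{d/n}$, all independent. As in Part III of Lemma 6, $[\xi]_D\le C$.

For a set $B$ of size $b$, let $W=\sum_{i\in B}\delta_i$. Jensen's inequality conditionally on $W$ gives
$$\|\xi^\top z\|_D^2\ge c|z_B|^2\|W\|_{D/2}/b .$$

We claim that $\|W\|_{D/2}\ge cd/\lambda_b(d)$. Put $x=\sqrt{nd}/b$, so that $\mathbb EW=d/(2x)$. This proves the claim when $x\le1$. When $x>1$, take $j=b\wedge\lceil d/\lambda_b(d)\rceil$. Since $b\lambda_b(d)\ge cd$ and $\lambda_b(d)\le Cd$, we have $j\asymp d/\lambda_b(d)$. The claim follows from
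$$\mathbb P(W=j)\ge(bq/j)^j(1-q)^b\ge(c/x)^je^{-d}\ge e^{-Cd}.$$

Thus $\|\xi^\top z\|_D^2\ge cd|z_B|^2/\varphi(a,b)$. For sets of size $a$, the factor $d/\varphi(a,a)$ is of constant order.

Let $u$ be a leading left singular vector of the given submatrix, extended by zero. Applying these bounds first to the rows and then to the columns,
$$\|\xi^\top\Delta\xi'\|_D^2\ge c\|u^\top\Delta\xi'\|_D^2\ge cd\sigma^2/\varphi(a,b).$$
The left side is unchanged when $\Delta$ is replaced by $\Delta^\pi$. By Lemma 1(a), it is at most $C[\Delta^\pi]_D\le Cd\,\mathcal I(\Delta)$. This proves (i).

*Proof of (ii).* Fix two disjoint sets of $\lfloor n/2\rfloor$ nodes. Let $u$ and $v$ have independent random signs on uniform subsets of these sets, of sizes $a$ and $b$. Put $\Delta=uv^\top+vu^\top$, so that $[\Delta]_D=[u]_D[v]_D$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). With $\lambda=\lambda_b(D)$, this gives
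$$\mathbb Ee^{\pm\lambda\langle v,v'\rangle}\le\exp\{3b^2(\cosh\lambda-1)/n\}\le e^{3D/2}.$$
Hence $[v]_D\le CD/\lambda_b(D)$. In the same way, $[u]_D\le C\min\{a,D/\lambda_a(D)\}$.

For $D\ge d_a$, we get $[\Delta]_D/D\le Ca/\lambda_b(d_a)$. For $D\le d_a$, the function $D/\{\lambda_a(D)\lambda_b(D)\}$ is increasing, so
$$\frac{[\Delta]_D}D\le\frac{Cd_a}{\lambda_a(d_a)\lambda_b(d_a)}\le\frac{Ca}{\lambda_b(d_a)} .$$
Since $a/\lambda_b(d_a)=ab/\varphi(a,b)$, this proves (ii). ∎
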